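# BetweenCut without Target Charging: A Short Proof of Doubly Logarithmic Error in Tree Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Private heavy-node classification asks which nodes of a public tree have counts above a threshold, when every record is counted along a whole root-to-leaf path. Bao, Cormode, Xiao, and Yu showed that their algorithm BetweenCut solves this problem under $(\varepsilon,\delta)$-differential privacy with a deterministic error margin of $O_{\varepsilon,\delta}(\log\log h)$ on trees of height $h$. Their proof splits each query into common, residual, and exceptional components and then applies the target-charging technique. We prove the same theorem, for the same algorithm and with the same constants, from one inequality for the Laplace distribution and one induction. The proof is self-contained and needs no decomposition, simulator, or composition theorem.

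## 1 Introduction

Prefixes of strings, cells of a spatial partition, and branches of a decision tree all form hierarchies. A basic task on such data is to report the nodes that contain at least $\tau$ records. Under differential privacy (DP), nodes with counts near $\tau$ must sometimes be mislabeled, and the aim is to keep this margin small when the height $h$ is large.

Testing every node separately exposes a record $h$ times, and the resulting margin is polynomial in $h$. Lumberjack [13] *tests fewer nodes*, by a binary search over the levels. Sparse-vector methods [3, 9] *pay for fewer tests*. BetweenCut [2] does both. Its binary search uses a test with a third answer, "between", which ends the search on every path through the tested node. The margin drops to $O_{\varepsilon,\delta}(\log\log h)$.

The algorithm is short, but its privacy proof has several layers. It constructs a mixture decomposition of the test and extends it to the test's deterministic cases. It then proves a target-charging lemma on transcripts augmented with hidden choices, and builds a simulator to transfer that lemma to the tree. *Can the privacy of BetweenCut be read directly from its answer probabilities?*

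We show that it can. Let $Q$ and $Q'$ be the laws of one noisy test on neighboring inputs, with noise scale $1/\lambda$. For an explicit $\alpha$, of order $1/\lambda$ when $\lambda\le1$, we prove

$$
\sum_{s\ne\text{between}}Q(s)\left(\frac{Q(s)}{Q'(s)}\right)^{\alpha}\le 1 .
$$

In ordinary composition, this sum runs over all answers and exceeds one, so the cost grows with every test. Here the mass that leaves through "between" covers the excess. An exponential bound on the privacy failure therefore passes through each test unchanged. A single induction over the run turns this observation into the theorem.

The algorithm and the main theorem (Theorem 5.3 below) are due to Bao et al. [2]. Our contribution is the privacy proof.

## 2 Problem Formulation

### 2.1 Heavy Node Classification

**Tree structure and input.** Let $T$ be a finite public rooted tree with node set $V$ and depths $0,\dots,h-1$. A node counts as its own ancestor and its own descendant. A database $D$ is a finite multiset of leaves, and $c_u(D)$ is the number of records that are descendants of $u$. Counts cannot increase from a node to its child.

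**Definition 2.1 (Deterministic margin).** An algorithm has *deterministic margin $E$* at threshold $\tau$ if, for every $D$, it outputs with probability one an ancestor-closed set $\widehat H$ satisfying

$$
\{u:c_u(D)\ge\tau+E\}\subseteq\widehat H\subseteq\{u:c_u(D)\ge\tau-E\}.
$$

This is the $(E,\beta)$ classification guarantee of [2] with $\beta=0$.

### 2.2 Differential Privacy

Two databases are *neighbors* if they differ by adding or removing one record. Their counts then differ by exactly one on that record's root-to-leaf path and agree everywhere else.

**Definition 2.2 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for every ordered pair of neighbors $D,D'$ and every set $S$ of outputs,

$$
\Pr[\mathcal A(D)\in S]-e^{\varepsilon}\Pr[\mathcal A(D')\in S]\le\delta .
$$

## 3 Prior Work on Heavy Node Classification

**Histogram-based counting.** Lumberjack [13] lets each record take part in $O(\log h)$ Gaussian tests and attains a deterministic margin of $O_{\varepsilon,\delta}(\sqrt{\log h\,\log\log h})$. BetweenCut shares its balanced traversal, label propagation, and deterministic guards.

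**Threshold-testing.** Ghazi et al. [9] and Biswas et al. [3] traverse the tree from the bottom up using the sparse vector technique [7]. Their margins contain a $\log h$ term. A test with a stopping answer between two thresholds was introduced by Bun, Steinke, and Ullman [4]. Cohen and Lyu [5] analyzed its noiseless-threshold form by the target-charging technique (TCT), on which the proof in [2] is based. Liu et al. [15] have since replaced the simulation argument of TCT by stochastic domination, but they still start from a mixture decomposition of each query.

**Pure privacy.** Lebeda and Wu [14] obtain margin $\frac2\varepsilon\ln(|V|/\beta)$ on binary trees, with failure probability $\beta$ and $\delta=0$. This bound is at least logarithmic in $h$. We know of no proof of the doubly logarithmic bound other than the one in [2].

**Ideas used here.** Our proof rests on a known principle: a step that is likely to leak should also be likely to stop. It appears in the set cover analysis of Gupta et al. [10], in the work of Hardt and Rothblum [11] and Kaplan, Mansour, and Stemmer [12], and in TCT itself. Exponential moments of the privacy loss are standard in privacy accounting [1, 8, 16]. Recursions on the remaining privacy budget are used, for example, by Dong, Durfee, and Rogers [6]. We express the principle as a moment inequality over the non-stopping answers, in the form that such a recursion needs.

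## 4 The Algorithm

This section restates the algorithm of [2].

### 4.1 Building Blocks

Fix public parameters $\tau\ge0$, $\lambda>0$, and $R\ge1$. Write

$$
a=\tau-\frac1\lambda,\qquad b=\tau+\frac1\lambda,\qquad L=\lceil\log_2(h+1)\rceil .
$$

**Count query.** A count $c$ is tested as follows.

> **Algorithm 1: Count query on $c$**
>
> 1. If $c\le a-R$, answer $\mathsf{Lo}$. If $c\ge b+R$, answer $\mathsf{Hi}$.
> 2. Otherwise draw a fresh $Z$ with the Laplace density $f(z)=\frac\lambda2e^{-\lambda|z|}$. Answer $\mathsf{Lo}$ if $c+Z<a$, answer $\mathsf{Hi}$ if $c+Z>b$, and answer $\mathsf{Bt}$ ("between") otherwise.

We call $c$ *guarded* if Step 1 gives the answer. We write $Q_c$ for the law of the answer.

**Public traversal ordering.** The list $\mathrm{DepO}(i,j)$ is empty if $i>j$. Otherwise it consists of the middle depth $m=i+\lfloor(j-i+1)/2\rfloor$, then $\mathrm{DepO}(m+1,j)$, then $\mathrm{DepO}(i,m-1)$. Each depth from $i$ to $j$ appears once.

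### 4.2 The BetweenCut Algorithm

> **Algorithm 2: BetweenCut**
>
> 1. Start with all nodes unlabeled. Visit the depths in the order $\mathrm{DepO}(0,h-1)$, and the nodes of each depth in a fixed public order.
> 2. If the visited node $u$ is still unlabeled, run Algorithm 1 on $c_u(D)$.
>    - On $\mathsf{Lo}$, label all descendants of $u$ Light.
>    - On $\mathsf{Hi}$, label all ancestors of $u$ Heavy.
>    - On $\mathsf{Bt}$, label all descendants of $u$ Light and all proper ancestors of $u$ Heavy.
> 3. Output the set $\widehat H$ of Heavy nodes.

We need three elementary properties of the search. They were observed in [2] and are proved again in Appendix A.

**Lemma 4.1 (Structure of the search).** *The following hold for every sequence of answers, including sequences of probability zero, and for every root-to-leaf path $P$.*

1. *The Heavy set is always ancestor-closed, and the Light set is always descendant-closed. No label ever changes, and every node has a label after it is visited.*
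2. *At most $L$ nodes of $P$ are queried.*
3. *After a node of $P$ answers $\mathsf{Bt}$, no further node of $P$ is queried.*

## 5 Privacy and Utility

We first state the inequality for one query, then the privacy bound for a whole run, and finally the main theorem. Appendix B contains the complete proofs. Throughout, let

$$
\alpha=\frac{1-e^{-4}}{e^{2\lambda}-1},\qquad \delta_0=\Pr[Z\ge R-1]=\tfrac12e^{-\lambda(R-1)} .
$$

### 5.1 Privacy Analysis

**One query.** The privacy loss of $\mathsf{Lo}$ is the increase of the log-distribution function of $Z$ over an interval of length $1$. The room left by $\mathsf{Bt}$ is its increase over the adjacent interval of length $2/\lambda$. The slope of this function changes slowly, so the second increase is at least $\alpha$ times the first.

**Lemma 5.1 (Moment of the non-stopping answers).** *Let $c,c'$ be unguarded with $|c-c'|=1$, and let $X_s=\ln\bigl(Q_c(s)/Q_{c'}(s)\bigr)$. Then $X_s\le\lambda$ for all three answers $s$, and*

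$$
Q_c(\mathsf{Lo})\,e^{\alpha X_{\mathsf{Lo}}}+Q_c(\mathsf{Hi})\,e^{\alpha X_{\mathsf{Hi}}}\le1. \tag{1}
$$

**The whole run.** Think of $t$ as the remaining privacy budget. An answer $s$ replaces $t$ by $t-X_s$, which multiplies $e^{-\alpha t}$ by $e^{\alpha X_s}$. By (1), these factors have total weight at most one over the answers that continue the search. Guarded queries add at most $\delta_0$ each.

**Theorem 5.2 (Privacy of Algorithm 2).** *For integers $k\ge0$ and reals $t\ge0$, define*

$$
d_k(t)=k\delta_0+\mathbf 1_{\{t<k\lambda\}}\,e^{-\alpha(t-\lambda)} .
$$

*Then Algorithm 2 is $(t,d_L(t))$-DP for every $t\ge0$.*

### 5.2 Utility Analysis

The guards give the margin $1/\lambda+R$ directly. Substituting the parameters of [2] into Theorem 5.2 yields the main theorem of that paper.

**Theorem 5.3 (Privacy and utility guarantee; [2, Theorem 5.6]).** *Let $h\ge1$, $\tau\ge0$, $0<\varepsilon\le1$, and $0<\delta<1/10$. Set*

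$$
r_0=\left\lceil\frac{\ln(2/\delta)}{\ln(5/4)}\right\rceil,\qquad r=\min\{L,r_0\},\qquad \lambda=\frac\varepsilon r,\qquad R=1+\frac r\varepsilon\ln\frac L\delta .
$$

*Then Algorithm 2 is $(\varepsilon,\delta)$-DP and has deterministic margin*

$$
E=\frac1\lambda+R=1+\frac r\varepsilon\left(1+\ln\frac L\delta\right).
$$

Since $r\le r_0$, this margin is $O_{\varepsilon,\delta}(\log\log h)$, whatever the arity of the tree and the size of the database.

### 5.3 Discussion and Comparison to Prior Work

**What is removed.** Table 1 lists the four lemmas behind the privacy proof of [2] and what replaces each. The search properties and the margin argument were already short, and we treat them essentially as [2] does.

| Step in [2] | What it constructs | Replacement |
|---|---|---|
| Decomposition of the noisy test (Lemma 5.2) | Common and residual laws, with a three-case bound on the hit probability | One comparison of two integrals, (3) |
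| Decomposition of the guarded test (Lemma 5.3) | A mixture with an exceptional component | Both inputs give one fixed answer with probability at least $1-\delta_0$ |
| One-hit TCT (Lemma 4.1) | Augmented transcripts, with exceptional and overflow events | The identity (5) |
| Transcript privacy (Lemma C.1) | Presampled off-path answers, a simulator, and a reconstruction map | An off-path query takes an average |

*Table 1: The two privacy proofs. Lemma numbers in the first column refer to [2].*

**On the regime $\varepsilon>1$.** Theorem 5.2 allows any $\lambda>0$, and the calibration uses $\varepsilon\le1$ only to ensure $\lambda\le1/4$ when $r<L$. Theorem 5.3 therefore holds for all $\varepsilon>0$ once $r_0$ is replaced by $\max\{r_0,\lceil4\varepsilon\rceil\}$.

**On other calibrations.** Bao et al. reach their main theorem through an intermediate privacy curve [2, Theorem 5.4], which is sharper than Theorem 5.2 for some parameters. Our proof does not need that curve. Appendix C shows that the same induction also recovers it.

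## 6 Conclusion

The privacy of BetweenCut follows from a single fact about its test: an exponential moment of the privacy loss, restricted to the answers that continue the search, is at most one. This gives a short proof of the theorem of [2] with its original constants. We do not improve the asymptotic margin, and the argument does not address whether $\log\log h$ is necessary.

### AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## A Proofs of Algorithmic Properties

*Proof of Lemma 4.1.* **Part 1.** Suppose both closure properties hold when the unlabeled node $u$ is queried. Then $u$ has no Light ancestor and no Heavy descendant, so the update changes no existing label. Each of the three updates labels $u$ and preserves both closure properties.

**Part 2.** We show by induction on $k$ that processing $\mathrm{DepO}(i,j)$ queries at most $k$ nodes of $P$ if the list has fewer than $2^k$ depths. An empty list makes no query, which covers $k=0$.

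Otherwise, the middle depth $m$ contributes at most one query on $P$, and each half has fewer than $2^{k-1}$ depths. Consider the moment after depth $m$ is processed. If $P$ has a Heavy node at depth $m$, then all its shallower nodes are labeled. If it has a Light node there, or no node there, then it has no unlabeled deeper node. So at most one half contributes, with at most $k-1$ queries. Since $h<2^L$, the claim follows.

**Part 3.** If $u\in P$, every node of $P$ is a descendant or a proper ancestor of $u$. The answer $\mathsf{Bt}$ at $u$ therefore labels all of $P$. ∎

## B Privacy and Utility Proofs

### B.1 Proof of the Moment Inequality

*Proof of Lemma 5.1.* For all real $x,y$, the Laplace density satisfies

$$
e^{-\lambda|y|}f(x)\le f(x+y)\le e^{\lambda|y|}f(x). \tag{2}
$$

Integrating (2) over the region of each answer gives $X_s\le\lambda$. Integrating it over a half-line shows that the distribution function $F$ of $Z$ also satisfies (2). Hence $\psi=f/F=(\ln F)'$ satisfies

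$$
e^{-2\lambda|y|}\psi(x)\le\psi(x+y)\le e^{2\lambda|y|}\psi(x).
$$

Treat $c,c'$ as real numbers. Reflecting them about $\tau$ exchanges $\mathsf{Lo}$ and $\mathsf{Hi}$, so we may assume $c'=c+1$. With $x=a-c$, we have

$$
Q_{c'}(\mathsf{Lo})=F(x-1),\qquad Q_c(\mathsf{Lo})=F(x),\qquad 1-Q_c(\mathsf{Hi})=F(x+2/\lambda).
$$

By the bounds on $\psi$ and the definition of $\alpha$,

$$
\begin{aligned}
\alpha X_{\mathsf{Lo}}=\alpha\int_0^1\psi(x-y)\,dy
&\le\alpha\,\psi(x)\,\frac{e^{2\lambda}-1}{2\lambda}
=\psi(x)\,\frac{1-e^{-4}}{2\lambda}\\
&\le\int_0^{2/\lambda}\psi(x+y)\,dy
=\ln\frac{1-Q_c(\mathsf{Hi})}{Q_c(\mathsf{Lo})}.
\end{aligned} \tag{3}
$$

So the first term of (1) is at most $1-Q_c(\mathsf{Hi})$. The second term is at most $Q_c(\mathsf{Hi})$, because $c'>c$ gives $X_{\mathsf{Hi}}\le0$. ∎

### B.2 Proof for Privacy

*Proof of Theorem 5.2.* Fix an ordered pair of neighbors $D,D'$ and a set $S$ of outputs. Let $P$ be the path on which their counts differ.

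A *history* $\sigma$ is a sequence of answers given so far, possibly of probability zero. It determines the current labels and the next queried node, independently of the database. Let $p_\sigma$ and $p'_\sigma$ be the probabilities of an output in $S$ when the algorithm is resumed from $\sigma$ on $D$ and on $D'$, respectively. Put

$$
\Delta_\sigma(t)=p_\sigma-e^tp'_\sigma .
$$

We claim that if every continuation of $\sigma$ makes at most $k$ further queries on $P$, then

$$
\Delta_\sigma(t)\le d_k(t)\qquad\text{for all }t\ge0. \tag{4}
$$

By Lemma 4.1(2), the empty history with $k=L$ gives the theorem.

Histories have length at most $|V|$, so we use backward induction on the length. If the run has ended, then $p_\sigma=p'_\sigma$ and $\Delta_\sigma(t)\le0$. Otherwise, let $u$ be the next queried node, with counts $c=c_u(D)$ and $c'=c_u(D')$. Write $\sigma s$ for $\sigma$ followed by the answer $s$. The induction hypothesis applies to each $\sigma s$ with $k$. If $u\in P$, then $k\ge1$ and it applies with $k-1$.

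**Case 1: $u\notin P$.** Here $c=c'$, so $\Delta_\sigma(t)=\sum_sQ_c(s)\,\Delta_{\sigma s}(t)\le d_k(t)$.

**Case 2: $u\in P$, and $c$ or $c'$ is guarded.** If one count is at most $a-R$, then both are at most $a-R+1$. Each then answers $\mathsf{Lo}$, either surely or at least whenever $Z<R-1$. The upper guard is symmetric. Thus some answer $s$ has probability at least $1-\delta_0$ on both inputs. It follows that $p_\sigma\le\delta_0+(1-\delta_0)p_{\sigma s}$ and $p'_\sigma\ge(1-\delta_0)p'_{\sigma s}$, so

$$
\Delta_\sigma(t)\le\delta_0+(1-\delta_0)\Delta_{\sigma s}(t)\le\delta_0+d_{k-1}(t)\le d_k(t).
$$

**Case 3: $u\in P$, and neither count is guarded.** If $t<\lambda$, then $d_k(t)\ge1$ and (4) is trivial. Let $t\ge\lambda$. Since $Q_{c'}(s)=e^{-X_s}Q_c(s)$, we have the identity

$$
\Delta_\sigma(t)=\sum_sQ_c(s)\,\Delta_{\sigma s}(t-X_s). \tag{5}
$$

By Lemma 5.1, $t-X_s\ge t-\lambda\ge0$ for every $s$. After $\mathsf{Bt}$, all queries lie off $P$ by Lemma 4.1(3). Hence $p_{\sigma\mathsf{Bt}}=p'_{\sigma\mathsf{Bt}}$, and the $\mathsf{Bt}$ term of (5) is at most zero. Apply the induction hypothesis to the other two terms, noting that $t-X_s<(k-1)\lambda$ implies $t<k\lambda$:

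$$
\Delta_\sigma(t)\le(k-1)\delta_0+\mathbf 1_{\{t<k\lambda\}}\,e^{-\alpha(t-\lambda)}\sum_{s\ne\mathsf{Bt}}Q_c(s)\,e^{\alpha X_s}.
$$

The last sum is at most one by (1), which proves (4). ∎

### B.3 Proof of the Main Theorem

*Proof of Theorem 5.3.* **Privacy.** Apply Theorem 5.2 with $t=\varepsilon=r\lambda$. The choice of $R$ gives $L\delta_0=\delta/2$. If $r=L$, the indicator in $d_L(\varepsilon)$ vanishes and we are done.

Otherwise $r=r_0\ge4\ln(2/\delta)\ge4$, because $\ln(5/4)\le1/4$. Then $\lambda\le1/4$, and convexity gives $e^{2\lambda}-1\le4\lambda(\sqrt e-1)\le2.6\lambda$. Since $1-e^{-4}>0.9$, we get $\alpha\lambda\ge1/3$. Therefore

$$
\alpha(\varepsilon-\lambda)=\alpha\lambda(r-1)\ge\frac{r-1}3\ge\frac r4\ge\ln\frac2\delta ,
$$

and $d_L(\varepsilon)\le\delta/2+\delta/2=\delta$.

**Utility.** By Lemma 4.1(1), every node ends with a label and $\widehat H$ is ancestor-closed. A Heavy node is an ancestor of a node that answered $\mathsf{Hi}$ or $\mathsf{Bt}$. The lower guard did not apply there, so both counts exceed $a-R=\tau-E$. A Light node is a descendant of a node that answered $\mathsf{Lo}$ or $\mathsf{Bt}$. The upper guard did not apply there, so both counts are below $b+R=\tau+E$. ∎

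## C Recovering the Intermediate Privacy Curve

This appendix is not needed for Theorem 5.3. Put $\gamma=1-e^{-2}$ and $\theta=1-\gamma/(e^\lambda+\gamma)$. Theorem 5.4 of [2] is the following statement for $\lambda\le1$ and $1\le j\le L$, with $\theta$ replaced by the larger number $1-\gamma/(e^\lambda+1)$. The proof inserts a one-sided version of the splitting in [5] into our induction.

**Proposition C.1.** *For every integer $j\ge0$, Algorithm 2 is $\bigl(j\lambda,\;L\delta_0+\mathbf 1_{\{j<L\}}\theta^j\bigr)$-DP.*

*Proof.* Repeat the induction of Appendix B.2 with the claim $\Delta_\sigma(j\lambda)\le k\delta_0+\mathbf 1_{\{j<k\}}\theta^j$. Only Case 3 changes. There $j=0$ is trivial, so let $j\ge1$, and by symmetry let $c'=c+1$. Write

$$
\ell=Q_c(\mathsf{Lo}),\qquad \ell'=Q_{c'}(\mathsf{Lo}),\qquad \mu=Q_c(\mathsf{Bt}),\qquad y=\frac{\ell-\ell'}{1-e^{-\lambda}} .
$$

Since $e^{-\lambda}\ell\le\ell'\le\ell$, we have $0\le y\le\ell$. Integrating (2) gives

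$$
\ell-\ell'\le f(a-c)\,\frac{e^\lambda-1}{\lambda},\qquad \mu\ge f(a-c)\,\frac{\gamma}{\lambda}.
$$

Hence $y(1/\theta-1)=y\gamma e^{-\lambda}\le\mu$.

As before, the answer $\mathsf{Bt}$ contributes at most zero. Using $\ell'=(\ell-y)+e^{-\lambda}y$ and $Q_{c'}(\mathsf{Hi})\ge Q_c(\mathsf{Hi})$, we obtain

$$
\begin{aligned}
\Delta_\sigma(j\lambda)&\le(\ell-y)\,\Delta_{\sigma\mathsf{Lo}}(j\lambda)+y\,\Delta_{\sigma\mathsf{Lo}}((j-1)\lambda)+Q_c(\mathsf{Hi})\,\Delta_{\sigma\mathsf{Hi}}(j\lambda)\\
&\le(k-1)\delta_0+\mathbf 1_{\{j<k\}}\,\theta^j\bigl(1-\mu+y(1/\theta-1)\bigr).
\end{aligned}
$$

The last factor is at most one, which completes the induction. ∎
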